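\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Regularized Off-Policy TD-Learning with Fewer Samples than Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many irrelevant features the RO-TD algorithm of Liu, Mahadevan and Liu can tolerate. The answer depends on the $l_n$ ball, $2\le n\le\infty$, that confines its dual variable. Consider i.i.d.\ sub-Gaussian off-policy samples, a well-conditioned TD system, and a bounded solution with $p$ nonzero weights out of $d$. Let $d_n=\max\{p^{1/4}d^{3/4},d^{2/n}\}$. After $N\ge d_n\log(2dN)$ samples, the unmodified algorithm, suitably tuned, has error $O(\sqrt{d_n\log(2dN)/N})$. The exponent of $d$ is thus $1$ for the Euclidean ball and $3/4$ for every $n\ge 8/3$. On a one-sparse Gaussian problem, no constant stepsize and bounded regularization parameter can lower these exponents while keeping the iterates bounded. For the Euclidean ball, Gaussian noise features and stepsizes of order $1/d$, we also derive the exact high-dimensional limit. When the TD error is noisy and the regularization is weak, the limiting trajectory converges without averaging, to a Lasso solution whose penalty is set by the noise.
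\end{abstract}

\section{Introduction}

Gradient temporal-difference (TD) methods such as TDC \cite{sutton} evaluate a policy from off-policy data at a cost per sample that is linear in the number $d$ of features. When most features are irrelevant, one would like the number of samples to be much smaller than $d$. RO-TD \cite{rotd} was designed for such problems. It writes the TDC fixed point as a linear equation $Ax=b$ and runs a stochastic primal-dual iteration on $\|Ax-b\|_m+\rho\|x\|_1$, with a dual variable in the unit ball of the conjugate norm $l_n$. Its convergence result is asymptotic, and its robustness to irrelevant features is supported by experiments with $m=n=2$.

Guarantees logarithmic in $d$ are known under additional structure. They cover the Lasso-TD fixed point \cite{kolter} on-policy \cite{lassotd}, sparse linear MDPs \cite{hao}, and sparse additive models \cite{zhao}. Related results treat linear equations with $l_\infty$ sensitivity conditions \cite{gautier} and strongly convex minimization in a non-Euclidean geometry \cite{agarwal}. Off-policy, the basic condition is only that the TD matrix be invertible. Under this condition, analyses of LSTD \cite{amortila} invert an empirical $d\times d$ matrix, and the residual bounds for penalized LSTD \cite{pires} and Dantzig-LSTD \cite{geist} give a Euclidean error of order $\sqrt{d/N}$ at best. The analysis of $l_1$ regularized gradient TD in \cite{meyer} is asymptotic. The standard bounds for Euclidean saddle-point methods \cite{nemirovski,liu} are also of order $\sqrt{d/N}$ at best for features of unit variance, and they deteriorate as the dual ball grows. We know of no published guarantee under invertibility and sparsity alone that is informative for $N\ll d$. The closest analogue is inference on a few parameters from many weak instruments \cite{mikusheva}.

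In this paper, we ask what irrelevant features do to the RO-TD iteration itself. Soft thresholding removes them from the primal variable, but nothing removes them from the dual variable, where their noise accumulates. We prove three results, for i.i.d.\ sub-Gaussian samples and constant stepsizes.
\begin{itemize}
\item For a well-conditioned system with a bounded $p$-sparse solution, $\max\{p^{1/4}d^{3/4},d^{2/n}\}$ samples suffice for any fixed accuracy, up to a logarithm. A larger dual ball therefore helps. For fixed $p$, the $l_1$ fit ($n=\infty$) tolerates almost $N^{4/3}$ features.
\item The exponent $\max\{3/4,2/n\}$ is exact for runs with bounded iterates and bounded $\rho$. With fewer samples, on a one-sparse problem, the relevant weight stays near zero for as long as the iterates remain bounded. In this sense the $l_2$ fit needs of order $d$ samples.
\item For the $l_2$ fit with Gaussian noise features and stepsizes of order $1/d$, the iterates follow an explicit differential equation as $d\to\infty$. At its rest points the noise acts as a logarithmic barrier on the dual variable. For noisy TD errors and small $\rho$, its solution converges without averaging.
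\end{itemize}
These exponents describe RO-TD. We do not claim that they are optimal among all algorithms.

The paper is organized as follows. Section~\ref{sec:bg} recalls the algorithm and states the assumptions. Section~\ref{sec:tools} collects facts about soft thresholding and dual rescaling. Section~\ref{sec:sample} proves the upper and lower bounds, and Section~\ref{sec:limit} derives the high-dimensional limit.

\section{Off-Policy TD Learning and the RO-TD Algorithm}\label{sec:bg}

A sample $(\phi_t,r_t,\phi'_t)$ consists of the features of a state, a reward, and the features of the next state under the target policy. The TD error is $\delta_t=r_t+\gamma\phi_t'^T\theta_t-\phi_t^T\theta_t$, with $0\le\gamma<1$. With auxiliary weights $w$, $x=[w;\theta]$ and a parameter $\eta>0$, the TDC equation is $Ax=b$, where $A=\E A_t$, $b=\E b_t$ and
\[
A_t=\begin{bmatrix}\eta\phi_t\phi_t^T&\eta\phi_t(\phi_t-\gamma\phi_t')^T\\ \gamma\phi_t'\phi_t^T&\phi_t(\phi_t-\gamma\phi_t')^T\end{bmatrix},\qquad
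b_t=\begin{bmatrix}\eta r_t\phi_t\\ r_t\phi_t\end{bmatrix}.
\]
RO-TD \cite{rotd}, with constant stepsize $\alpha$ and $x_0=y_0=0$, is
\begin{equation}\label{eq:rotd}
x_{t+1}=S_{\alpha\rho}(x_t-\alpha A_t^Ty_t),\qquad
y_{t+1}=\Pi_n\big(y_t+\alpha(A_tx_t-b_t)\big),\qquad
\bar x_N=\frac1N\sum_{t<N}x_t .
\end{equation}
Each step costs $O(d)$ operations. Figure~\ref{fig:notation} defines the operators, as in \cite{rotd} except that $n$ need not be an integer. For $2<n<\infty$, $\Pi_n$ is a radial rescaling and differs from the Euclidean projection.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\begin{itemize}
\item $S_\beta$ is entrywise soft thresholding, $S_\beta(u)=\mathrm{sign}(u)(|u|-\beta)_+$.
\item $\Pi_n(y)=\min(1,1/\|y\|_n)\,y$ for $2\le n<\infty$, and $\Pi_\infty$ clips each entry to $[-1,1]$.
\item $c_t\in(0,1]$ is the scalar factor applied by $\Pi_n$ at step $t$. For $n=\infty$ we set $c_t=1$.
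\item $\|\cdot\|$ is the Euclidean norm. $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms.
\item $N$ is the sample size, $d$ the number of features, and $p$ the number of active features. We write $d_n=\max\{p^{1/4}d^{3/4},d^{2/n}\}$ and $\ell=\log(2dN)$.
\item $\zeta_t=(A_t-A)x_t-(b_t-b)$ is the dual noise and $\omega_t=(A_t-A)^Ty_t$ is the primal noise.
\item $c$ and $C$ are positive constants, independent of $d$ and $N$, that may change from line to line.
\end{itemize}
\end{minipage}}
\caption{Notation.}\label{fig:notation}
\end{figure}

\noindent\textbf{Assumption 1 (Samples).} The samples are i.i.d. The norms $\|r_t\|_{\psi_2}$, $\|e^T\phi_t\|_{\psi_2}$ and $\|e^T\phi'_t\|_{\psi_2}$ are at most $K$ for every unit vector $e$.

\smallskip
\noindent\textbf{Assumption 2 (Sparse Solution).} The smallest singular value of $A$ is at least $\sigma>0$. The solution $x^*=A^{-1}b$ has $\|x^*\|\le K$ and at most $p$ nonzero entries, where $1\le p\le d$.

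\smallskip
The features may be dependent, the laws of $\phi_t$ and $\phi'_t$ may differ, and the value function need not be representable. With the TD matrix $M=\E\,\phi_t(\phi_t-\gamma\phi_t')^T$,
\[
A=\begin{bmatrix}\eta I&0\\ I&-I\end{bmatrix}\begin{bmatrix}\E\,\phi_t\phi_t^T&M\\ M^T&0\end{bmatrix}.
\]
Hence $\sigma$ can be chosen as a function of $K$, $\eta$ and the smallest singular value of $M$. Also $x^*=[0;\theta^*]$, where $\theta^*$ is the TD fixed point.

\section{Soft Thresholding and Dual Rescaling}\label{sec:tools}

We first record three deterministic facts. The first is Lindley's representation of a queue \cite{lindley}.

\begin{lemma}\label{lem:tools}
(a) If $u_0=0$ and $u_{t+1}=S_\beta(u_t+\Delta_t)$ in $\mathbb R$, then
\[
|u_t|\le\max_{i\le t}\Big(\Big|\sum_{i\le l<t}\Delta_l\Big|-\beta(t-i)\Big).
\]
(b) If $v_0=0$ and $v_{t+1}=c_t(v_t+\Delta_t)$ in $\mathbb R$, with $c_t\in[0,1]$, then $|v_t|\le2\max_{i\le t}|\sum_{l<i}\Delta_l|$.

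\noindent(c) Let $c$ be the factor that $\Pi_n$ applies to $y$, with $c=1$ for $n=\infty$. If $\|cv\|_n\le\frac12$ and $\|e\|\le\frac12$, then $\|\Pi_n(y)-cv-e\|\le\|y-v-e\|$.
\end{lemma}

\begin{proof}
(a) If $u_t>0$, let $i<t$ be the last index with $u_i\le0$. Then $u_t=u_i+\sum_{i\le l<t}\Delta_l-\beta(t-i)$. The case $u_t<0$ is symmetric.

(b) We have $v_t=\sum_{i<t}(c_i\cdots c_{t-1})\Delta_i$. The weights lie in $[0,1]$ and increase with $i$, so summation by parts gives the bound.

(c) For $n=\infty$, $\Pi_n$ is the Euclidean projection onto a box that contains $v+e$. For $n<\infty$ we may assume $c<1$. Then $\|c(y-v)\|\ge\|cy\|_n-\|cv\|_n\ge\frac12\ge\|e\|$. So $c(y-v)$ is the Euclidean projection of $y-v$ onto a Euclidean ball that contains $e$.
\end{proof}

We also use two standard probabilistic facts \cite{vershynin}. A product of sub-Gaussian variables is sub-exponential. So Assumption 1 gives $\|A\|\le C$ and, conditionally on the past,
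\begin{equation}\label{eq:noise}
\|e^T\zeta_t\|_{\psi_1}\le C\|e\|(1+\|x_t\|),\qquad \|e^T\omega_t\|_{\psi_1}\le C\|e\|\,\|y_t\| .
\end{equation}
Next, let $\Delta_l$ be martingale differences with conditional $\psi_1$ norm at most $B$. Bernstein's inequality, whose proof applies to conditional moment generating functions, gives
\begin{equation}\label{eq:bern}
\Big|\sum_{i\le l<t}\Delta_l\Big|\le CB\big(\sqrt{(t-i)h}+h\big)\quad\text{with probability at least }1-2e^{-h}.
\end{equation}

\section{Sample Complexity Analysis of RO-TD}\label{sec:sample}

A heuristic calculation, which the proofs do not use, explains the form of $d_n$. Moving a unit distance requires $\alpha N\gtrsim1$. During that time each dual coordinate collects noise of size $\alpha\sqrt N$, which fits in the $l_n$ ball only if $N\gtrsim d^{2/n}$. Each irrelevant primal weight is a random walk with steps of size $\alpha\|y\|$ and restoring drift $\alpha\rho$, so its size is $\alpha\|y\|^2/\rho$. Together these weights have norm $\alpha^3Nd^{3/2}/\rho$. For $\rho\asymp p^{-1/2}$ this is bounded only if $N\gtrsim p^{1/4}d^{3/4}$.

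\subsection{Upper Bound}

\begin{proposition}\label{prop:upper}
Let Assumptions 1 and 2 hold, and let $2\le n\le\infty$ and $0<\varepsilon<1$. There are constants $\bar c,\bar C>0$, depending only on $K,\sigma,\eta,\varepsilon$, with the following property. If
\[
N\ge d_n\ell,\qquad \rho=\frac{\sigma}{8\sqrt p},\qquad \alpha=\frac{\bar c}{\sqrt{d_n\ell N}},
\]
then with probability at least $1-\varepsilon$,
\[
\max_{t\le N}\|x_t\|\le2K+3\qquad\text{and}\qquad\|\bar x_N-x^*\|\le\bar C\sqrt{d_n\ell/N}.
\]
\end{proposition}

The usual potential, the squared distance to a saddle point, can be of order $d/N\gg1$ here. We instead measure the distance to a moving point that receives the same noise as the algorithm. Subtracting a noise-driven auxiliary process is a familiar device for stochastic equations; see, for example, \cite{daprato}.

\begin{proof}
The constants $C$ below depend on $K,\sigma,\eta,\varepsilon$ but not on $\bar c\le1$. Put $T=\alpha N$ and $B^2=d/d_n$. Since $p\le\sqrt{pd}\le d_n\le d$, we have $B\ge1$. Also $T\ge\bar c$.

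\emph{Step 1: the moving point.} Let $J$ be the support of $x^*$, and let $P$ be the orthogonal projector onto the span of the columns of $A$ indexed by $J$. Put $y^*=-\rho A^{-T}\mathrm{sign}(x^*)$. Then $\|y^*\|\le\frac18$ and $x^*=S_{\alpha\rho}(x^*-\alpha A^Ty^*)$. Starting from $u_0=v_0=0$, define
\begin{equation}\label{eq:companion}
v_{t+1}=c_t\big(v_t+\alpha(I-P)\zeta_t\big),\qquad
u_{t+1}=S_{\alpha\rho}\big(u_t-\alpha A^Tv_t-\alpha(\omega_t)_{J^c}\big),
\end{equation}
where $(\cdot)_{J^c}$ sets the entries in $J$ to zero. The vectors $A^Tv_t$ and $u_t$ vanish on $J$, while $x^*$ and $A^Ty^*$ vanish off $J$. Therefore
\begin{equation}\label{eq:same}
x^*+u_{t+1}=S_{\alpha\rho}\big(x^*+u_t-\alpha A^T(y^*+v_t)-\alpha(\omega_t)_{J^c}\big).
\end{equation}
Let $z_t=[z_t^x;z_t^y]=[x_t-x^*-u_t;\;y_t-y^*-v_t]$. Let $\tau$ be the first time at which one of
\begin{equation}\label{eq:stop}
\|z_t\|\le K+2,\qquad\|u_t\|\le1,\qquad\|v_t\|_\infty\le\frac1{4\sqrt{d_n}},\qquad\|A^Tv_t\|_\infty\le\frac\rho2
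\end{equation}
fails, or $N$ if that is earlier. These bounds imply $\|x_t\|\le2K+3$, $\|y_t\|\le CB$ and $\|v_t\|_n\le\frac12$. We show that they still hold at time $\tau$. All martingales below are stopped at $\tau$.

\emph{Step 2: the dual noise.} Apply (\ref{eq:noise}) and (\ref{eq:bern}), with $h=C\ell$, to the entries of $(I-P)\zeta_t$ and $A^T(I-P)\zeta_t$. A union bound and Lemma~\ref{lem:tools}(b) give, with probability at least $1-\varepsilon/3$,
\[
\|v_t\|_\infty+\|A^Tv_t\|_\infty\le C\alpha\sqrt{N\ell}=C\bar c/\sqrt{d_n}\qquad(t\le\tau).
\]
Since $\rho\ge\sigma/(8\sqrt{d_n})$, the last two bounds in (\ref{eq:stop}) hold at $\tau$ when $\bar c$ is small.

\emph{Step 3: the primal noise.} Before $\tau$, the term $A^Tv_t$ uses at most half of the threshold. Apply Lemma~\ref{lem:tools}(a) and (\ref{eq:bern}), with a union bound over entries and time intervals. With probability at least $1-\varepsilon/3$, for all $t\le\tau$,
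\[
\|u_t\|_\infty\le\alpha\max_{k\ge0}\big(CB(\sqrt{k\ell}+\ell)-\rho k/2\big)\le C\alpha\ell B^2/\rho .
\]
Consequently
\begin{equation}\label{eq:u}
\|u_t\|\le C\alpha\ell\,p^{1/2}d^{3/2}/d_n\le C\alpha\ell d_n=C\bar c^{\,2}/T\le C\bar c .
\end{equation}
So the second bound in (\ref{eq:stop}) holds at $\tau$ when $\bar c$ is small.

\emph{Step 4: the remainder.} The noise not absorbed by (\ref{eq:companion}) is $\mu_t=[-(\omega_t)_J;\,P\zeta_t]$. It lies in a fixed space of dimension at most $2p$, so its conditional second moment is at most $CpB^2$ before $\tau$. Moreover $\alpha^2NpB^2\le C\bar c^{\,2}$, because $pd\le d_n^2$. By the inequalities of Doob and Markov, with probability at least $1-\varepsilon/3$,
\begin{equation}\label{eq:mu}
\Big|\alpha\sum_{i<t}z_i^T\mu_i\Big|+\Big\|\alpha\sum_{i<t}\mu_i\Big\|+\alpha^2\sum_{i<t}\|\mu_i\|^2\le C\bar c\qquad(t\le\tau).
\end{equation}

Work on the intersection of the three events. Let $\|e\|\le\frac14$ and $\tilde e=[0;e]$. For the primal block, use (\ref{eq:same}) and the nonexpansiveness of $S_{\alpha\rho}$. For the dual block, use Lemma~\ref{lem:tools}(c) with the vector $y^*+e$. For $t<\tau$ this gives
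\[
\|z_{t+1}-\tilde e\|\le\|z_t-\tilde e+\alpha G_t\|,\qquad G_t=[-A^Tz_t^y;\;Az_t^x+Au_t]+\mu_t .
\]
The terms bilinear in $z_t^x$ and $z_t^y$ cancel in the inner product:
\[
(z_t-\tilde e)^TG_t=(z_t^y)^TAu_t-e^TA(x_t-x^*)+(z_t-\tilde e)^T\mu_t .
\]
Square and sum, using (\ref{eq:u}), (\ref{eq:mu}) and $\alpha^2N\le C\bar c^{\,2}$. Simultaneously for all such $e$,
\begin{equation}\label{eq:energy}
\|z_\tau-\tilde e\|^2+2\alpha\sum_{t<\tau}e^TA(x_t-x^*)\le\|z_0-\tilde e\|^2+C\bar c .
\end{equation}
Take $e=0$. Since $\|z_0\|\le K+\frac18$, the first bound in (\ref{eq:stop}) holds at $\tau$ when $\bar c$ is small. Hence $\tau=N$ and (\ref{eq:stop}) holds throughout. Now maximize over $e$ in (\ref{eq:energy}) to get $T\|A(\bar x_N-x^*)\|\le C$. The claim follows from $T=\bar c\sqrt{N/(d_n\ell)}$ and Assumption 2.
\end{proof}

There is no regularization bias in Proposition~\ref{prop:upper} because the unsquared residual is an exact penalty. Indeed, for $m\le2$,
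\[
\|Ax-b\|_m+\rho\|x\|_1-\rho\|x^*\|_1\ge(\sigma-\rho\sqrt p)\,\|x-x^*\| .
\]

\subsection{Lower Bound}

Consider a one-step problem whose next state is terminal:
\begin{equation}\label{eq:instance}
\phi_t\sim\mathcal N(0,I_d),\qquad\phi'_t=0,\qquad r_t=\phi_{t,1}+\text{independent }\mathcal N(0,1)\text{ noise}.
\end{equation}
Here $\theta^*=(1,0,\dots,0)^T$ and $A_t=\Gamma\otimes\phi_t\phi_t^T$, with $\Gamma=\left[\begin{smallmatrix}\eta&\eta\\0&1\end{smallmatrix}\right]$. Assumptions 1 and 2 hold with $p=1$ and constants independent of $d$. Zero minimizes the RO-TD objective once $\rho>1+\eta$, so it is natural to keep $\rho$ bounded.

\begin{proposition}\label{prop:lower}
Fix $2\le n\le\infty$ and $\eta,R,\bar\rho>0$, and let $a=\max\{3/4,2/n\}$. Run RO-TD on (\ref{eq:instance}), with $d\to\infty$ and $N=o(d^a)$. The parameters $\alpha>0$ and $\rho\in[0,\bar\rho]$ may depend on $d$ arbitrarily. Let $\tau$ be the first time at which $\|x_t\|>R$. Then
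\[
\max_{t\le N,\;t<\tau}|\theta_{t,1}|\to0\quad\text{in probability}.
\]
In particular, the probability that both $\max_{t\le N}\|x_t\|\le R$ and $\|\bar x_N-x^*\|\le\frac12$ tends to zero.
\end{proposition}

\begin{proof}
View $x_t$ and $y_t$ as $d\times2$ matrices, keeping the entrywise norms, and let $y_t^{(1)}$ be the first row of $y_t$. Then $A_tx_t-b_t=\phi_tf_t^T$ and $A_t^Ty_t=\phi_tg_t^T$, where
\[
f_t=[\eta(\phi_t^Tw_t-\delta_t);\,-\delta_t],\qquad g_t=\Gamma^Ty_t^T\phi_t .
\]
Given the past, $\delta_t$ is centered Gaussian with variance at least $1$. Likewise, one entry of $g_t$ is centered Gaussian with variance at least $c\|y_t\|^2$. Standardizing them gives
\begin{equation}\label{eq:chi}
\|f_t\|^2\ge\chi_t^2,\qquad\|g_t\|^2\ge c\|y_t\|^2\tilde\chi_t^2,
\end{equation}
where each of $\chi_t$ and $\tilde\chi_t$ is standard normal and independent of the past.

For a horizon $H=o(d)$, let $\mathcal G$ be the event that $[\phi_0,\dots,\phi_{H-1}]$ has smallest singular value at least $\sqrt d/2$. That singular value is at least $\sqrt d-\sqrt H-h$ with probability $1-2e^{-h^2/2}$ \cite{davidson}, so $\mathbb P(\mathcal G)\to1$.

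\emph{Step 1: two bounds on the relevant weight.} Put $\Theta_H=\max_{t\le H\wedge\tau}|\theta_{t,1}|$. The input $-\alpha\phi_{t,1}g_{t,2}$ to the recursion for $\theta_{t,1}$ has conditional mean at most $C\alpha\|y_t^{(1)}\|$ in absolute value, and conditional variance at most $C\alpha^2\|y_t\|^2$. By Lemma~\ref{lem:tools}(a) and Doob's inequality,
\begin{equation}\label{eq:Theta}
\Theta_H\le C\alpha\sum_{t<H\wedge\tau}\|y_t^{(1)}\|+O_P\Big(\alpha\Big(\E\sum_{t<H\wedge\tau}\|y_t\|^2\Big)^{1/2}\Big).
\end{equation}
The map $\Pi_n$ does not increase the absolute value of any entry. Hence $\E\|y^{(1)}_{t\wedge\tau}\|\le C\alpha t$, and $m_t=\E\|y_{t\wedge\tau}\|^2$ satisfies
\[
m_{t+1}\le m_t+C\alpha\sqrt{m_t}+C\alpha^2d\le(1+1/d)m_t+C\alpha^2d .
\]
Thus $m_t\le C\alpha^2dt$ for $t\le d$, and (\ref{eq:Theta}) gives
\begin{equation}\label{eq:A}
\Theta_H=O_P\big(\alpha^2H^2+\alpha^2H\sqrt d\big).
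\end{equation}

For $n<\infty$, rescaling also limits the memory of the dual variable. With $c_{i,t}=c_i\cdots c_{t-1}$, we have $y_t=\alpha\sum_{i<t}c_{i,t}\phi_if_i^T$ and $\|y_t\|^2\le(2d)^{1-2/n}$. On $\mathcal G$, for $i<t\le H$, this implies
\[
c_{i,t}^2\sum_{i\le l<t}\chi_l^2\le\sum_{l<t}c_{l,t}^2\|f_l\|^2\le8d^{-2/n}/\alpha^2 .
\]
Let $L=\lceil128d^{-2/n}/\alpha^2\rceil$. Call a block of $L$ consecutive steps good if $\sum\chi_l^2\ge L/4$ over the block. Disjoint blocks are good independently, each with probability at least $\frac12$. On $\mathcal G$, the product of the $c_l$ over a good block before time $H$ is at most $\frac12$.

Split the steps after $i$ into blocks, and let $k_j$ count the good ones among the first $j$. On $\mathcal G$ we have $\sum_{i<t\le H}c_{i,t}\le L\sum_{j\ge0}2^{-k_j}$. The right side has mean at most $4L$ and is independent of the samples up to step $i$. Since $\E[|\phi_{i,1}|\,\|f_i\|1_{i<\tau}]\le C$, we obtain $\E[1_{\mathcal G}\sum_{t<H\wedge\tau}\|y_t^{(1)}\|]\le C\alpha HL$. So (\ref{eq:Theta}) also gives
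\begin{equation}\label{eq:B}
\Theta_H=O_P\big(Hd^{-2/n}+H\alpha^2+\alpha\sqrt{Hd^{1-2/n}}\big).
\end{equation}
By passing to subsequences, it suffices to treat the following three ranges of $\alpha$.

\emph{Step 2: small steps, $\alpha=O(d^{a-3/2})$.} If $a=3/4$, then $\alpha N\to0$ and $\alpha\sqrt d\to0$, so $\Theta_N\to0$ by (\ref{eq:A}). If $a=2/n$, then $\alpha^2d^{1-a}=O(d^{-a})$ because $a\le1$, so $\Theta_N\to0$ by (\ref{eq:B}).

\emph{Step 3: large steps, $\alpha\sqrt d\to\infty$.} We have $x_0=x_1=0$, and $\|y_1\|\ge\min\{1,\alpha\|\phi_0\|\|f_0\|\}$, which equals $1$ with probability tending to one. By (\ref{eq:chi}), $\|g_1\|_\infty$ is bounded away from zero in probability. The law of large numbers then gives
\[
\|x_2\|^2\ge\alpha^2\sum_{j\le d}\big(|\phi_{1,j}|\,\|g_1\|_\infty-\bar\rho\big)_+^2\to\infty
\]
in probability. So $\tau=2$ with probability tending to one, and the claim follows.

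\emph{Step 4: intermediate steps, $\alpha d^{3/2-a}\to\infty$ and $\alpha\sqrt d=O(1)$.} Put $V=\epsilon d^{1-a}$, where $\epsilon\to0$ so slowly that $\alpha\sqrt d\,V\to\infty$. Put $H=\lceil V/(\alpha^2d)\rceil$. Then $V\to\infty$, $H\to\infty$ and $\alpha^2H\sim\epsilon d^{-a}$. Also $\alpha H=o(d^{3/2-2a})=o(1)$, and in particular $H=o(d)$. By (\ref{eq:A}), $\Theta_H\to0$. It remains to show that $\mathbb P(\tau>H)\to0$.

Let $q=2/a\in[2,n]$, and consider the sums $\alpha\sum_{i<t\wedge\tau}\phi_if_i^T$ for $t\le H$. Their predictable part has Euclidean norm at most $C\alpha H$. By Burkholder's inequality, the running maximum of each entry of their martingale part has $L^q$ norm at most $C\alpha\sqrt H$. Their largest $l_q$ norm is therefore $O_P(\alpha H+d^{1/q}\alpha\sqrt H)=o_P(1)$. Hence, with probability tending to one, $\Pi_n$ acts as the identity up to time $H\wedge\tau$.

On $\{\tau>H\}$, outside an event of vanishing probability, it follows that $\|y_t\|^2\ge\frac14\alpha^2d\sum_{i<t}\chi_i^2\ge cV$ for $H/2\le t\le H$. By (\ref{eq:chi}),
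\begin{equation}\label{eq:glow}
\frac1H\sum_{t<H}\|g_t\|^2\ge cV .
\end{equation}
On the other hand, $x_t-\alpha\phi_tg_t^T$ differs from $x_{t+1}$ by at most $\alpha\bar\rho$ in each entry. On $\{\tau>H\}$, expanding the squares gives
\[
\alpha^2\|\phi_t\|^2\|g_t\|^2\le\|x_{t+1}\|^2-\|x_t\|^2+C(\alpha\sqrt d+\alpha^2d)+2\alpha\|x_t^T\phi_t\|\,\|g_t\| .
\]
On $\mathcal G$ we have $\|\phi_t\|^2\ge d/4$. The last term is at most $\frac18\alpha^2d\|g_t\|^2+8\|x_t^T\phi_t\|^2/d$, and $\E[\|x_t^T\phi_t\|^21_{t<\tau}]\le R^2$. Sum over $t<H$ and divide by $\alpha^2dH$:
\[
\frac1H\sum_{t<H}\|g_t\|^2=O_P\Big(\frac1V+\frac1{\alpha\sqrt d}+1+\frac1{\alpha^2d^2}\Big)=o_P(V)\quad\text{on }\{\tau>H\}.
\]
Together with (\ref{eq:glow}), this forces $\mathbb P(\tau>H)\to0$.
\end{proof}

\section{High-dimensional Limit of RO-TD}\label{sec:limit}

We now describe the $l_2$ fit ($n=2$) when the sample size is proportional to the number of features. Fix a problem with $k$ features that satisfies Assumption 1, and let $\hat Ax=\hat b$ be its TDC equation. Append $D$ noise features $\xi_t$ to $\phi_t$ and $\xi'_t$ to $\phi_t'$, as in the experiments of \cite{kolter,geist}. These vectors are standard Gaussian, and independent of each other and of everything else. Let $\alpha=\kappa/D$, with $\kappa>0$ fixed.

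For weights $X=[w;\theta]$ of the original problem, with TD error $\delta$, define
\[
\nu(X)=\E\big[\delta^2+\eta^2(\delta-\phi^Tw)^2+\gamma^2(\phi^Tw)^2\big].
\]
Consider the following system in continuous time $s$, started at zero:
\begin{equation}\label{eq:ode}
\dot X\in-\hat A^TY-\rho\,\partial\|X\|_1,\qquad
\dot Y=\hat AX-\hat b-\lambda Y,\qquad
\dot Q=\kappa\nu(X)-2\lambda Q .
\end{equation}
We require $\|Y\|^2+Q\le1$ and $\lambda(s)\ge0$, with $\lambda=0$ whenever $\|Y\|^2+Q<1$. The variable $Q$ represents the squared norm of the dual variable on the noise features. Scaling limits are known for online soft thresholding in regression and PCA \cite{wang}, and the term $\kappa\nu$ is analogous to the correction found for SGD at its critical stepsize \cite{benarous}. Here it acts through the dual constraint.

\begin{proposition}\label{prop:limit}
(a) For every $\rho>0$, the system (\ref{eq:ode}) has a unique solution. For every $T$, as $D\to\infty$,
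\[
\max_{t\le T/\alpha}\|x_t-X(\alpha t)\|\to0\quad\text{in probability},
\]
where $X$ is extended by zero on the noise features.

\noindent(b) Suppose that $\hat A$ is invertible and $\nu_0=\inf\nu>0$, and put $x^*=\hat A^{-1}\hat b$. There are $\rho_0,c,C>0$, depending on the original problem, $\eta$ and $\kappa$, such that for $0<\rho\le\rho_0$,
\[
\|X(s)-x^*\|\le C(e^{-cs}+\rho).
\]
Moreover, $X(s)$ converges to a point $X_\infty$ that satisfies
\begin{equation}\label{eq:lasso}
X_\infty=\arg\min_x\ \tfrac12\|\hat Ax-\hat b\|^2+\rho\lambda\|x\|_1,\qquad
\lambda=\mu+\sqrt{\mu^2+\|\hat AX_\infty-\hat b\|^2},
\end{equation}
where $\mu=\kappa\nu(X_\infty)/4$.
\end{proposition}

\begin{proof}[Proof of (a)]
\emph{Uniqueness.} Let $F=2Y^T(\hat AX-\hat b)+\kappa\nu(X)$ and $\Lambda(s)=\int_0^s\lambda$. The function $\|Y\|^2+Q$ has derivative $F-2\lambda$, so it is $\int F$ reflected at $1$. The dual equations and the constraint are therefore equivalent to
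\begin{equation}\label{eq:skor}
2\Lambda(s)=\max_{s'\le s}\Big(\int_0^{s'}F-1\Big)_+,\qquad
Y(s)=\int_0^se^{\Lambda(s')-\Lambda(s)}\big(\hat AX(s')-\hat b\big)\,ds' .
\end{equation}
Solutions are bounded on $[0,T]$, since $\|Y\|\le1$. For the difference of two solutions, monotonicity of the subdifferential gives $\|\Delta X(s)\|\le C\int_0^s\|\Delta Y\|$. By (\ref{eq:skor}), both $|\Delta\Lambda(s)|$ and $\|\Delta Y(s)\|$ are at most $C\int_0^s(\|\Delta X\|+\|\Delta Y\|)$. Gronwall's inequality gives uniqueness.

\emph{The noise features.} Mark the original coordinates with a hat and the noise coordinates with a tilde. Then $A=\hat A\oplus\tilde A$, with $\tilde A=\Gamma\otimes I_D$ and $\tilde b=0$. Stop the iteration when $\|x_t\|$ exceeds $R=\sqrt{2k}\,\|\hat A\|T+1$.

Define $u_t,v_t$ on the noise coordinates by (\ref{eq:companion}), with $\tilde A$ in place of $A$ and $J$ empty. Since $\|y_t\|\le1$, the estimates in Steps 2 and 3 of the proof of Proposition~\ref{prop:upper} give
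\[
\max_t\|\tilde A^Tv_t\|_\infty=O_P\big(\sqrt{\alpha\log D}\big),\qquad\max_t\|u_t\|=O_P\big(\alpha\sqrt D\log D\big).
\]
The vector $z_t=[\tilde x_t-u_t;\,\tilde y_t-v_t]$ starts at zero. Nonexpansiveness of $S_{\alpha\rho}$, the bound $c_t\le1$ and cancellation of the bilinear terms give $\|z_{t+1}\|\le(1+C\alpha^2)\|z_t\|+C\alpha\|u_t\|$. Hence $\max_t\|\tilde x_t\|\to0$ in probability. By Lemma~\ref{lem:tools}(a) and Doob's inequality, each entry of $\hat x_t$ is at most $\|\hat A\|T+o_P(1)$ in absolute value. So the iteration is not stopped, with probability tending to one.

\emph{The constraint.} We have $\|y_{t+1}\|^2=\min\{1,\|y_t\|^2+\Delta_t\}$, where
\[
\Delta_t=2\alpha y_t^T(A_tx_t-b_t)+\alpha^2\|A_tx_t-b_t\|^2 .
\]
The noise coordinates of $A_tx_t-b_t$ are $[-\eta(\delta_t-\phi_t^Tw_t)\xi_t;\ \gamma(\phi_t^Tw_t)\xi'_t-\delta_t\xi_t]$. In every $L^q$ with $q<\infty$, the quantities $\|\xi_t\|^2/D-1$, $\|\xi'_t\|^2/D-1$ and $\xi_t^T\xi'_t/D$ are $O(D^{-1/2})$. Thus $\Delta_t$ has conditional mean
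\[
\alpha F(\hat x_t,\hat y_t)+\alpha\,O\big(\|\tilde x_t\|+D^{-1/2}\big)
\]
and conditional second moment $O(\alpha^2)$. It follows that $\sum_{i<t}\Delta_i=\alpha\sum_{i<t}F(\hat x_i,\hat y_i)+o_P(1)$ uniformly in $t$, and that $\sum_t\Delta_t^2=o_P(1)$.

Let $l_t=(\|y_t\|^2+\Delta_t-1)_+\le|\Delta_t|$. Then $c_t=(1+l_t)^{-1/2}$, so
\[
-2\sum_{i<t}\log c_i=\sum_{i<t}l_i+o_P(1)=\max_{j\le t}\Big(\sum_{i<j}\Delta_i-1\Big)_++o_P(1).
\]

\emph{The limit.} By Lemma~\ref{lem:tools}(b) and Doob's inequality, uniformly in $t$,
\[
\hat y_t=\alpha\sum_{i<t}c_i\cdots c_{t-1}(\hat A\hat x_i-\hat b)+o_P(1),\qquad
\hat x_t=-\alpha\sum_{i<t}(\hat A^T\hat y_i+\rho\,e_{i+1})+o_P(1),
\]
with $e_{i+1}\in\partial\|\hat x_{i+1}\|_1$. In the time $s=\alpha t$, the triple $(\hat x_t,\hat y_t,-\sum_{i<t}\log c_i)$ is therefore within $o_P(1)$ of a uniformly Lipschitz path, and so it is tight. Every limit point satisfies (\ref{eq:skor}). It also satisfies the inclusion for $X$: a weak limit of the $e_i$ has entries in $[-1,1]$, equal to $\mathrm{sign}(X_j)$ wherever $X_j\ne0$. This proves existence, and uniqueness gives convergence.
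\end{proof}

\begin{proof}[Proof of (b)]
\emph{Approach to $x^*$.} While $\|[X-x^*;Y]\|\le\|x^*\|+1$, the multiplier $\lambda\le F_+/2$ is bounded by a constant. Put $T_0=2/(\kappa\nu_0)$. Since $0\le Q\le1$, the equation for $Q$ gives $\int\lambda\ge\frac12$ over every interval of length $T_0$.

For any such $\lambda$, the linear system $\dot U=-\hat A^TW$, $\dot W=\hat AU-\lambda W$ has nonincreasing norm. We claim that it contracts by a fixed factor in time $T_0$. This is a persistent excitation argument \cite{chaillet}. If the claim fails, there are multipliers $\lambda_j$ and unit initial conditions with $\int_0^{T_0}\lambda_j\|W_j\|^2\to0$. Along a subsequence, the solutions converge uniformly to a nonzero undamped solution $(U,W)$, and $\lambda_j$ converges weakly to some $\lambda$ with $\int\lambda\ge\frac12$ and $\int\lambda\|W\|^2=0$. The analytic function $W$ then vanishes identically. So does $U$, which is a contradiction.

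The $l_1$ term is an input of size $O(\rho)$ to this linear system. Variation of constants gives
\[
\|[X(s)-x^*;Y(s)]\|\le\min\{1,Ce^{-cs}\}\|x^*\|+C\rho .
\]
For small $\rho$ the trajectory never leaves the region considered, which proves the first claim.

\emph{Convergence.} Eventually $\|X-x^*\|+\|Y\|\le C\rho$, so $F\ge\kappa\nu_0/2$ for small $\rho$. The constraint then becomes active and remains so, with $\lambda=F/2$. Put $\lambda_*=\kappa\nu(x^*)/2$. In this region $(\lambda-\lambda_*)Y$ is a $C\rho$-Lipschitz function of $(X,Y)$.

Let $(\Delta X,\Delta Y)$ be the difference between the solution and any forward time shift of it, and let $\mathcal E$ be its squared norm. Entrywise monotonicity of $\partial\|\cdot\|_1$ gives
\begin{equation}\label{eq:diff}
\dot{\mathcal E}\le-2\lambda_*\|\Delta Y\|^2+C\rho\,\mathcal E,\qquad\frac{d}{ds}|\Delta X_j|\le C\|\Delta Y\| .
\end{equation}
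Let $\varphi$ be a translate of a fixed smooth probability density, supported in $(s-1,s)$. Integrating the equation for $\Delta Y$ against $\varphi$ and inverting $\hat A$ gives
\[
\Big\|\int\varphi\,\Delta X\Big\|\le C\int_{s-1}^s\big(\|\Delta Y\|+\rho\sqrt{\mathcal E}\big).
\]
Each entry of $\int\varphi\,\Delta X$ is a value taken by $\Delta X_j$ on $[s-1,s]$. By the second inequality in (\ref{eq:diff}), the same bound holds for $\|\Delta X(s)\|$. Using the first inequality in (\ref{eq:diff}), we obtain
\[
\mathcal E(s+2)\le C\int_{s+1}^{s+2}\mathcal E\le C\int_s^{s+2}\|\Delta Y\|^2+C\rho^2\mathcal E(s)\le C\big(\mathcal E(s)-\mathcal E(s+2)\big)+C\rho\,\mathcal E(s).
\]
For small $\rho$, $\mathcal E$ thus decays geometrically, uniformly in the shift. So $(X,Y)$ converges to a rest point. There $\lambda Y=\hat AX-\hat b$ and $0\in\hat A^TY+\rho\,\partial\|X\|_1$, which is the optimality condition in (\ref{eq:lasso}). Finally, $\lambda=F/2$ reads $\lambda^2=\|\hat AX-\hat b\|^2+2\mu\lambda$.
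\end{proof}

At the rest point, $\hat AX-\hat b=2\mu Y/(1-\|Y\|^2)$. So it is a saddle point of
\[
y^T(\hat Ax-\hat b)+\rho\|x\|_1+\mu\log(1-\|y\|^2),
\]
with $\mu$ held at its limiting value. The noise features supply a logarithmic barrier for the dual ball, and this has two effects. First, the penalty is no longer exact: $X_\infty\ne x^*$ unless $x^*=0$, although $x^*$ minimizes the RO-TD objective for small $\rho$. The shrinkage depends on the size of the TD error, somewhat as in the scaled Lasso \cite{sun}. Second, the dynamics are damped. At $\kappa=\rho=0$ and $\|x^*\|<1$, the system (\ref{eq:ode}) is an undamped rotation. Under the conditions of (b), as $D\to\infty$ with $N/D$ fixed, the last iterate has error at most $C(e^{-c\kappa N/D}+\rho)+o_P(1)$.

\section{Conclusions}

This paper shows that the dual norm in RO-TD governs its tolerance of irrelevant features. For well-conditioned sub-Gaussian problems with i.i.d.\ samples and fixed sparsity, learning with a constant stepsize, bounded $\rho$ and bounded iterates takes $d^{\max\{3/4,2/n\}}$ samples in the worst case, up to a logarithm. Replacing the Euclidean projection by entrywise clipping lowers the exponent from $1$ to $3/4$ at no extra cost per step.

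Several questions remain. The lower bound does not cover varying stepsizes or the averaged output of a run whose iterates become unbounded. It also does not show that the dependence on $p$ or on the accuracy is tight. The uniform fit ($n=1$), Markovian samples and the eligibility traces of RO-GQ($\lambda$) are not treated.

\end{document}
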